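\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\fZ}{f^{\mathbb{Z}}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}
\renewcommand{\labelenumi}{(\roman{enumi})}

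\title{Information Loss in Two-Sided Prefix-Free\\ and Uniquely
  Decodable Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A uniquely decodable code is invertible on finite strings, but its
  extension to two-sided infinite sequences need not be. We ask
  whether this extension can lose information about a stationary
  source over a countable alphabet, when the decoder sees the whole
  coded sequence and one boundary between codewords. The conditional
  entropy of either source symbol adjacent to that boundary is shown
  to be at most $\liminf_m P(\abs{f(X_1)}>m)\log m$, where $f$ is the
  code. Each positive finite value of this bound is attained with a
  binary prefix-free code. Loss is possible even without memory: we
  construct an IID source and a binary prefix-free code for which the
  symbol preceding the boundary cannot be guessed with more than a
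  prescribed small probability, although $\log\abs{f(X_1)}$ has finite
  moments of all orders below one. Moreover, decoding preserves
  asymptotic mean stationarity for every prefix-free code, but not for
  every uniquely decodable code.
\end{abstract}

\section{Introduction}
\label{secIntro}

Throughout, $\X$ and $\Y$ are countable alphabets, $\Y^+$ is the set
of nonempty strings over $\Y$, and $\abs{w}$ is the length of a string
$w$. We write $x_k^l=x_kx_{k+1}\ldots x_l$ and $x^n=x_1^n$. Logarithms
are natural. A \emph{code} is a function $f:\X\to\Y^+$. It acts on
strings and on two-sided sequences by concatenation,
\begin{align*}
  f^*(x^n)&:=f(x_1)f(x_2)\ldots f(x_n),
  \\
  \fZ(x)&:=\ldots f(x_{-1})f(x_0)\mathbf{.}f(x_1)f(x_2)\ldots,
\end{align*}
where the dot separates positions $0$ and $1$. With the shift
$(Tx)_i:=x_{i+1}$, we have
\begin{align}
  \label{Quasi}
  \fZ(Tx)=T^{\abs{f(x_1)}}\fZ(x).
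\end{align}
The code is \emph{uniquely decodable} if $f^*$ is injective. It is
\emph{prefix-free} if $f(x)$ is a prefix of $f(x')$ only for $x=x'$,
and \emph{binary} if $\Y=\{0,1\}$.

A \emph{source} is a process $X=(X_i)_{i\in\Z}$ over $\X$. We put
$Y:=\fZ(X)$ and denote the distributions of $X$ and $Y$ by $\mu$ and
$\nu$. The measure $\mu$ is \emph{asymptotically mean stationary}
(AMS) if
\begin{align*}
  \bar\mu(A):=\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\mu(T^{-i}A)
\end{align*}
exists for every Borel set $A$ \cite{GrayKieffer80}. It is
\emph{ergodic} if all shift-invariant sets have measure $0$ or $1$.

D\k{e}bowski \cite{Debowski10} studied which properties pass between
$\mu$ and $\nu$, with infinite alphabets $\X$ expressly allowed. Some
of his results assume that $f$ is prefix-free, and others that $\fZ$
is injective. The first condition does not imply the second, because
the left half of $Y$ has no beginning from which to parse it. For the
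codewords $0$, $10$, $11$, the sequence $\ldots1110$ may be read as
$\ldots(11)(11)(0)$ or as $\ldots(11)(11)(10)$. This particular
ambiguity has probability zero under any stationary source, which
suggests the following weaker requirement.

\begin{definition}
  A code $f$ is \emph{lossless} for a source $X$ if there is a
  measurable function $g:\Y^\Z\to\X^\Z$ such that $g(Y)=X$ almost
  surely.
\end{definition}

The function $g$ may depend on $\mu$, and it is told that the dot is a
boundary between codewords. Is every prefix-free code, or every
uniquely decodable code, lossless for every stationary source? The
answer is negative, and the possible loss is governed by the
\emph{tail constant}
\begin{align}
  \label{Kappa}
  \kappa:=\liminf_{m\to\infty}P\big(\abs{f(X_1)}>m\big)\log m .
\end{align}
We measure the loss by the equivocation
$H(X_i|Y):=\E[-\log P(X_i=\cdot\,|Y)]$, which takes values in
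$[0,\infty]$. Our main results are these:
\begin{enumerate}
\item If $X$ is stationary and $f$ is uniquely decodable, then both
  $H(X_0|Y)$ and $H(X_1|Y)$ are at most $\kappa$, and $f$ is lossless
  when $\kappa=0$. A uniquely decodable code is also lossless for an
  AMS source if the geometric means of the codeword lengths are
  bounded along almost every realization (Section \ref{secBound}).
\item If $f$ is prefix-free and the coded measure $\nu$ is AMS, then
  $f$ is lossless and $\mu$ is AMS. No condition on the lengths is
  needed (Section \ref{secPrefix}).
\item The bound in (i) is exact. For each $h\in(0,\infty)$, there are
  a stationary source and a binary prefix-free code with
  $H(X_0|Y)=\kappa=h$ (Section \ref{secLamp}).
\item Statement (ii) fails for uniquely decodable codes. For one such
  code, the source can carry an arbitrary binary process while $Y$ is
  independent of that process and has a fixed ergodic AMS distribution
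  (Section \ref{secLamp}).
\end{enumerate}

The sources in (iii) and (iv) have long memory, which keeps distinct
parsings consistent with one another. One might expect independent
symbols to rule this out. They do not.

\begin{proposition}
  \label{theoIID}
  For every $\epsilon\in(0,1)$, there exist an IID source $X$ over a
  countable alphabet and a binary prefix-free code $f$ such that
  \begin{itemize}
  \item[(a)] $P(g(Y)=X_0)\le\epsilon$ for every measurable
    $g:\{0,1\}^\Z\to\X$,
  \item[(b)] the conditional distribution of $X$ given $Y$ is almost
    surely nonatomic, so that $Y$ has uncountably many preimages under
    $\fZ$, and
  \item[(c)] $\E(\log\abs{f(X_1)})^s<\infty$ for all $s\in(0,1)$.
  \end{itemize}
\end{proposition}

The proof occupies Section \ref{secIID}. Since
$\E\log\abs{f(X_1)}<\infty$ implies $\kappa=0$, the range of $s$ in
(c) cannot be enlarged. Thus the critical exponent is the same for IID
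and for stationary sources. We do not determine the finer asymptotics
of the critical tail in the IID case. All our lossy examples have
infinite expected codeword length, which is unavoidable by (i).

Codes under which \emph{every} infinite word has at most one
factorization are studied in
\cite{Staiger86,DevolderOthers94,BealPerrinRestivo21}. Carton
\cite{Carton22} showed that, in a strongly connected finite automaton
unambiguous on finite words, the ambiguous infinite words are null for
suitable hidden Markov measures. The work closest to ours concerns
random walks on free semigroups. There one asks whether the limiting
infinite word describes the Poisson boundary. If the steps are
codewords of a uniquely decodable code, this amounts to one-sided
decodability for an IID source. Forghani and Tiozzo
\cite{ForghaniTiozzo19} gave a positive answer under finite entropy or
a finite logarithmic moment, and Section \ref{secBound} adapts the
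entropy method of that area to sources with memory.

Chawla and Frisch \cite{ChawlaFrisch25} found the first walks on free
groups and semigroups for which the answer is negative. Their
semigroup example \cite[Remark 2.7]{ChawlaFrisch25} stops the simple
random walk, so its limiting word is uniformly distributed. Such an
example cannot come from a uniquely decodable code. Indeed, by
McMillan's inequality, the expected number of codewords that are
prefixes of a uniform word is at most one, so the first codeword would
be determined. Proposition \ref{theoIID} therefore requires a
different construction.

\section{Equivocation and the tail of the codeword length}
\label{secBound}

We shall use the following known facts about two-sided sequences. A
probability measure $\mu$ is AMS if and only if it is absolutely
continuous with respect to some stationary probability measure. In
that case $\bar\mu$ is stationary, $\mu\ll\bar\mu$, and
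$\bar\mu(A)=\mu(A)$ for shift-invariant $A$; see
\cite{FontanaGrayKieffer81} and \cite[Section 2]{Debowski10}.
Furthermore, if $\mu$ is AMS and
$\lim_n n^{-1}\sum_{i=1}^n\abs{f(x_i)}$ is finite almost everywhere,
then $\nu$ is AMS \cite[Proposition 2.3]{Debowski10}.

Let $X$ be stationary and let $f$ be uniquely decodable. To estimate
$H(X_1|Y)$, we parse $Y$ by a decoder that guesses one codeword from
the posterior distribution, moves the dot past it, and forgets its
earlier guesses. Formally, put $p(x|y):=P(X_1=x|Y=y)$. Draw $Z_0$ from
$\nu$. For $n\ge1$, given all earlier variables, draw $X'_n$ from
$p(\cdot|Z_{n-1})$ and put
\begin{align*}
  l_n&:=\abs{f(X'_n)}, & Z_n&:=T^{l_n}Z_{n-1},
  \\
  S_n&:=\sum_{i=1}^n l_i, & I_n&:=-\sum_{i=1}^n\log p(X'_i|Z_{i-1}).
\end{align*}

\begin{lemma}
  \label{theoResample}
  The sequence $(Z_{n-1},X'_n)_{n\ge1}$ is stationary, and its terms
  are distributed as $(Y,X_1)$. Moreover, almost surely,
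  \begin{align}
    \label{InfoLength}
    I_n=-\log P(S_n=\cdot\,|Z_0).
  \end{align}
\end{lemma}
\begin{proof}
  The pair $(Z_0,X'_1)$ is distributed as $(Y,X_1)$. By (\ref{Quasi}),
  $Z_1$ is distributed as $\fZ(TX)$, that is, according to $\nu$.
  Hence the Markov chain is stationary.

  Given $Z_0$, the realized string $X'_1\ldots X'_n$ has probability
  $e^{-I_n}$. Its encoding almost surely occupies positions
  $1,\ldots,S_n$ of $Z_0$. Since $f^*$ is injective, distinct strings
  of positive conditional probability have distinct values of $S_n$.
  This gives (\ref{InfoLength}).
\end{proof}

\begin{proposition}
  \label{theoBound}
  If $X$ is stationary and $f$ is uniquely decodable, then
  \begin{align}
    \label{Bound}
    \max\{H(X_0|Y),H(X_1|Y)\}\le\kappa .
  \end{align}
  The code is lossless if $\kappa=0$, and also if the entropy
  $H(\abs{f(X_1)})$ is finite.
\end{proposition}
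\begin{proof}
  Reversing time and all codewords preserves the hypotheses and
  interchanges $X_0$ with $X_1$. Hence it suffices to bound
  $H(X_1|Y)$.

  By the ergodic theorem, $I_n/n$ converges almost surely to a
  shift-invariant variable $\iota\in[0,\infty]$ with
  $\E\iota=H(X_1|Y)$. Fix $0<a<b\le\infty$ and let
  $A:=\{a<\iota\le b\}$. For $m\ge2$, put
  $n:=\lceil a^{-1}\log m\rceil$. If $l_1,\ldots,l_n\le m$, then
  $S_n\le ne^{an}$. Consequently,
  \begin{align*}
    P(A)\le{}&\sum_{i=1}^n P(A,\ l_i>m)
    +P(S_n\le ne^{an},\ I_n\ge an+2\log n)
    \\
    &+P(A,\ I_n<an+2\log n).
  \end{align*}
  The sum equals $nP(A,\ l_1>m)$, because $A$ is invariant. By
  (\ref{InfoLength}), the second term involves, given $Z_0$, at most
  $ne^{an}$ values of $S_n$, each of probability at most
  $n^{-2}e^{-an}$. So it is at most $1/n$. The third term tends to
  zero since $\iota>a$ on $A$. Therefore
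  \begin{align*}
    \liminf_{m\to\infty}P(A,\ l_1>m)\log m\ge aP(A).
  \end{align*}
  Adding these inequalities for $0<a_1<\ldots<a_J<a_{J+1}=\infty$
  yields $\kappa\ge\sum_{j\le J}a_jP(a_j<\iota\le a_{j+1})$. The
  supremum of the right-hand side is $\E\iota$, which proves
  (\ref{Bound}).

  Suppose next that $H(l_1)<\infty$. Put
  $l'_i:=l_i\mathbf{1}_{\{l_i>m\}}$. The difference
  $S_n-\sum_{i\le n}l'_i$ takes at most $nm+1$ values, so
  (\ref{InfoLength}) gives
  \begin{align*}
    nH(X_1|Y)=H(S_n|Z_0)\le\log(nm+1)+nH(l'_1).
  \end{align*}
  Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. Since
  $H(l'_1)\to0$, we obtain $H(X_1|Y)=0$.

  In either case of the last claim, we thus have $X_1=g_1(Y)$ and
  $X_0=g_0(Y)$ almost surely, for some measurable $g_0$ and $g_1$. By
  stationarity, $\fZ(T^iX)$ determines $X_i$ and $X_{i+1}$ through the
  same functions. By (\ref{Quasi}), it then determines
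  $\fZ(T^{i-1}X)$ and $\fZ(T^{i+1}X)$. Induction in both directions
  recovers $X$.
\end{proof}

For nonergodic and AMS sources, there is also a pathwise condition.

\begin{corollary}
  \label{theoAMSLossless}
  Let $\mu$ be AMS and let $f$ be uniquely decodable. If
  \begin{align}
    \label{LogRate}
    \limsup_{n\to\infty}\frac1n\sum_{i=1}^n\log\abs{f(x_i)}<\infty
  \end{align}
  for $\mu$-almost all $x$, then $f$ is lossless.
\end{corollary}
\begin{proof}
  Let $A_j$ be the set on which the upper limit in (\ref{LogRate}) is
  at most $j$. These sets are invariant and increasing, and
  $\bar\mu(A_j)=\mu(A_j)\to1$. For large $j$, the measure
  $\bar\mu(\cdot|A_j)$ is stationary, and the ergodic theorem bounds
  its expectation of $\log\abs{f(x_1)}$ by $j$. So its tail constant
  is zero, and Proposition \ref{theoBound} supplies a decoder $g_j$
  for it. For $\bar\mu$-almost all $x$, we have $g_j(\fZ(x))=x$ for
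  all large $j$. Let $g(y)$ be the eventual value of $g_j(y)$ where
  that value exists, and a fixed sequence elsewhere. Since
  $\mu\ll\bar\mu$, the function $g$ is a decoder for $\mu$.
\end{proof}

\section{Prefix-free codes and AMS coded measures}
\label{secPrefix}

Here the hypothesis is placed on the coded measure rather than on the
source. Decoding is known to preserve asymptotic mean stationarity for
finite prefix-free codes on one-sided sequences \cite[Theorem
1-B]{TimoBlackmoreHanlen09} and for finite complete fix-free codes on
two-sided sequences \cite[Section 4]{Debowski10}. See also
\cite{Debowski24} for an invertible transport of stationary measures.
The standard mass transport argument covers all prefix-free codes on
two-sided sequences.

\begin{proposition}
  \label{theoPrefix}
  Let $f$ be prefix-free and let $X$ be an arbitrary source. If $\nu$
  is AMS, then $f$ is lossless and $\mu$ is AMS. If $\nu$ is
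  stationary, then so is $\mu$.
\end{proposition}
\begin{proof}
  Images of Borel sets under $\fZ$ are analytic, hence measurable for
  the completion of any probability measure \cite[Theorem
  21.10]{Kechris95}. Write $[u]:=\{x:x^n=u\}$ for $u\in\X^n$, and put
  \begin{align*}
    D_u:=\fZ([u]),\qquad D'_u:=\fZ(T^n[u])=T^{\abs{f^*(u)}}D_u .
  \end{align*}
  For fixed $n$, each of these two families has the union
  $D:=\fZ(\X^\Z)$. The sets $D_u$ are disjoint because $f$ is
  prefix-free. Stationarity of $\bar\nu$ gives
  $\sum_u\bar\nu(D'_u)=\sum_u\bar\nu(D_u)=\bar\nu(D)$, so the sets
  $D'_u$ are disjoint up to $\bar\nu$-null sets.

  Two distinct preimages of a sequence agree at positive indices, and
  so they differ in $x_{1-n}^0$ for some $n$. Hence all sequences with
  more than one preimage lie in a Borel set $N$ with $\bar\nu(N)=0$.
  We also have $\nu(N)=0$. Thus $\fZ$ is injective on a Borel set of
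  full $\mu$-measure, and its inverse is measurable by the
  Lusin--Souslin theorem \cite[Section 15.A]{Kechris95}.

  The function $\rho(A):=\bar\nu(\fZ(A))$ is a measure of mass at most
  one, since the images of disjoint sets can meet only within $N$. It
  is stationary, because
  \begin{align*}
    \rho(TA)=\sum_{x\in\X}
    \bar\nu\big(T^{\abs{f(x)}}\fZ(A\cap[x])\big)
    =\sum_{x\in\X}\rho(A\cap[x])=\rho(A).
  \end{align*}
  From $\mu(A)\le\nu(\fZ(A))$ and $\nu\ll\bar\nu$ we get $\mu\ll\rho$.
  So $\rho$ can be normalized, and $\mu$ is AMS. If $\nu=\bar\nu$,
  then $\mu\le\rho$, which forces $\mu=\rho$.
\end{proof}

In particular, the coded measures in Propositions \ref{theoIID} and
\ref{theoEquality} are not AMS.

\section{Codes derived from the lamplighter group}
\label{secLamp}

To attain (\ref{Bound}), we need many parsings of one sequence, no two
of which connect the same pair of positions. We obtain them by laying
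out the lamplighter group, which contains a free semigroup, along a
line. The layout is the F{\o}lner tiling construction of Delabie,
Koivisto, Le Ma\^{\i}tre, and Tessera \cite[Section
6]{DelabieOthers20}, arranged so that all generators of the semigroup
move forward. We prove the properties that we need.

Fix an integer $q\ge2$ and let $\M:=\{0,\ldots,q-1\}$, with addition
modulo $q$. The group $\Gamma$ consists of pairs $(\phi,n)$, where
$\phi\in\M^\Z$ has finite support and $n\in\Z$, with the product
\begin{align*}
  (\phi,n)(\psi,n'):=(\phi+T^{-n}\psi,\ n+n').
\end{align*}
Let $\delta_i\in\M^\Z$ be the indicator of $i$, and put
$a_z:=(z\delta_1,1)$ for $z\in\M$. Then
\begin{align}
  \label{Free}
  a_{z_1}a_{z_2}\cdots a_{z_n}=(z_1\delta_1+\ldots+z_n\delta_n,\ n),
\end{align}
so this product determines the string $z^n$.

Let $\Theta$ be the set of $2$-adic integers
$\theta=\sum_{k\ge0}\theta_k2^k$ whose binary digits are not
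eventually constant, that is, which do not belong to $\Z$. Equip
$\Xi:=\M^\Z\times\Theta$ with the measure $\pi$ under which all
coordinates and digits are independent and uniform. The formula
\begin{align*}
  (\xi,\theta)(\phi,n):=(T^n(\xi+\phi),\ \theta+n)
\end{align*}
defines a free right action of $\Gamma$ on $\Xi$ that preserves $\pi$.
Finally, put
\begin{align*}
  j(\theta)&:=\min\{j:\theta_j=0\},\qquad N_k:=2^kq^{2^k-1},
  \\
  \Gamma_k&:=\{(\phi,n):\abs{n}<2^k,\ \supp\phi\subset(-2^k,2^k)\}.
\end{align*}

\begin{lemma}
  \label{theoLayout}
  There exist an ergodic automorphism $R$ of $(\Xi,\pi)$ without
  periodic points and measurable functions $\gamma:\Xi\to\Gamma$ and
  $\ell_z:\Xi\to\{1,2,\ldots\}$, $z\in\M$, with the following
  properties.
  \begin{enumerate}
  \item For every $\omega\in\Xi$, we have
    $R\omega=\omega\gamma(\omega)$ and
    $\omega a_z=R^{\ell_z(\omega)}\omega$.
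  \item Let $\omega=(\xi,\theta)$ and $j(\theta)<k$. Then
    $\ell_z(\omega)<N_k$. For $0\le i<\ell_z(\omega)$, the point
    $R^i\omega$ has the same digits $\theta_k,\theta_{k+1},\ldots$ as
    $\omega$, and $\gamma(R^i\omega)\in\Gamma_k$.
  \item We have $\pi(\gamma\notin\Gamma_k)\le1/N_k$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $\omega=(\xi,\theta)$, let $r_k:=\sum_{i<k}\theta_i2^i$ and
  $J_k:=\{i\in\Z:0<r_k+i<2^k\}$. The intervals $J_k$ increase from
  $J_0=\emptyset$, and they exhaust $\Z$ because $\theta\in\Theta$.
  Each difference $J_{k+1}\setminus J_k$ is an interval of $2^k$
  integers. Reading $\xi$ on this interval as a base-$q$ numeral
  $v_k$, define
  \begin{align*}
    d_k:=\theta_kq^{2^k}+v_k\in\{0,\ldots,2q^{2^k}-1\}.
  \end{align*}
  The map $\omega\mapsto(d_k)_{k\ge0}$ is a bijection onto the set of
  those digit sequences for which $(\theta_k)$ is not eventually
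  constant. Under $\pi$, the $d_k$ are independent and uniform.

  Let $R$ add one to $d_0$, with carry. Infinitely many $d_k$ are
  nonmaximal and infinitely many are nonzero, so both $R$ and $R^{-1}$
  change finitely many digits and preserve the above set. Being an
  odometer, $R$ is ergodic and has no periodic points.

  Call the $k$-\emph{cell} of $\omega$ the set of points that share
  $d_k,d_{k+1},\ldots$ with it. Since $N_{i+1}=2q^{2^i}N_i$, the cell
  has $N_k$ points, and $R$ runs through them in the order of the
  index $\sum_{i<k}d_iN_i$. We claim that the cell equals
  \begin{align}
    \label{Cell}
    \{\omega(\phi,n):\supp\phi\subset J_k,\ 0\le r_k+n<2^k\}.
  \end{align}
  Indeed, for such $(\phi,n)$ and $i\ge k$, the digit $\theta_i$ is
  unchanged, and $J_i$ is replaced by $J_i-n$. The configuration $\xi$
  undergoes the same translation and is altered only on $J_k$. So
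  $d_i$ is unchanged. By freeness, the set (\ref{Cell}) has $N_k$
  points, which proves the claim.

  Unless $\omega$ is the last point of its $k$-cell, an event of
  measure $1/N_k$, the point $R\omega$ lies in (\ref{Cell}). This
  defines $\gamma(\omega)\in\Gamma_k$ and proves (iii). For every
  $\omega$, it applies to all large $k$.

  Now let $j:=j(\theta)$, so that $r_{j+1}=2^j-1$. By (\ref{Cell}),
  $\omega a_z$ lies in the $(j+1)$-cell of $\omega$. Its digit
  $\theta_j$ has changed from $0$ to $1$, so its digit $d_j$ is
  larger. Hence $\omega a_z$ comes later than $\omega$ in this cell,
  which defines $\ell_z(\omega)$. For $k>j$, all points $R^i\omega$
  with $0\le i\le\ell_z(\omega)$ lie in one $k$-cell, and (ii)
  follows.
\end{proof}

To pass to a binary alphabet, we use the Elias code $c$
\cite{Elias75}, a prefix-free binary code for positive integers with
$\abs{c(n)}=2\lfloor\log_2n\rfloor+1$. Below, $C$ denotes constants
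that depend only on $q$. Since $\log(C8^kN_k)=2^k\log q+O(k)$, the
estimate
\begin{align}
  \label{TailEst}
  P\big(\abs{f(X_1)}>C8^kN_k\big)\le2^{-k}+4^{-k},\qquad k\ge1,
\end{align}
implies $\kappa\le\log q$.

\begin{proposition}
  \label{theoEquality}
  For each $h\in(0,\infty)$, there exist a stationary source and a
  binary prefix-free code such that $H(X_0|Y)=\kappa=h$. If $e^h$ is
  an integer, the source can be chosen ergodic.
\end{proposition}
\begin{proof}
  First let $h=\log q$. Let $\X$ consist of the strings
  $c(n_1)\ldots c(n_l)$ with $l=\lfloor n_1/q\rfloor\ge1$, and let $f$
  be the inclusion. The first number announces how many numbers the
  string contains, so $f$ is prefix-free. For $\omega=(\xi,\theta)$,
  put
  \begin{align*}
    \ell(\omega)&:=\ell_{-\xi_1}(\omega),\qquad
    b(\omega):=c\big(q\ell(\omega)+\xi_1\big),
    \\
    w(\omega)&:=b(\omega)b(R\omega)\ldots
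    b(R^{\ell(\omega)-1}\omega)\in\X ,
  \end{align*}
  where the argument of $c$ is computed in the integers.

  Let $(M_i)_{i\in\Z}$ be IID and uniform on $\M$, and let $\theta$ be
  an independent uniform element of $\Theta$. Define
  $\omega_i:=(\xi^{(i)},\theta+i)$, where $\xi^{(i)}_j:=M_{i+j}$ for
  $j\ge1$ and $\xi^{(i)}_j:=0$ for $j\le0$. The source
  $X_i:=w(\omega_{i-1})$ is stationary and ergodic, being a factor of
  the product of a Bernoulli shift and an odometer. We have
  \begin{align*}
    \omega_i=\omega_{i-1}a_{-M_i}=R^{\ell(\omega_{i-1})}\omega_{i-1}
  \end{align*}
  for all $i\in\Z$. Therefore
  \begin{align*}
    Y=\ldots b(R^{-2}\omega_0)b(R^{-1}\omega_0)\mathbf{.}
    b(\omega_0)b(R\omega_0)\ldots
  \end{align*}
  is a function of $\theta$ and $M_1,M_2,\ldots$ alone. On the other
  hand, $M_0$ is the residue modulo $q$ of the first number in $X_0$.
  Hence $H(X_0|Y)\ge H(M_0|Y)=\log q$.

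  Outside an event of probability at most $2^{-k}+4^{-k}$, we have
  $j(\theta)<k$ and $\theta_i=0$ for some $i\in[k,3k)$. Then Lemma
  \ref{theoLayout}(ii) gives $\ell(\omega_0)<N_k$. It also shows that
  each point $R^n\omega_0$ with $0\le n<\ell(\omega_0)$ retains this
  zero digit, so that $\ell(R^n\omega_0)<N_{3k}$ and
  $\abs{b(R^n\omega_0)}\le C8^k$. This proves (\ref{TailEst}).
  Together with (\ref{Bound}), we obtain $H(X_0|Y)=\kappa=\log q$.

  For general $h$, choose $q$ with $\log q\ge h$. Use the above source
  with probability $h/\log q$, and otherwise repeat one fixed symbol
  of $\X$ forever. The tail constant of this mixture is $h$.
  Conditioning on the choice gives $H(X_0|Y)\ge h$, and (\ref{Bound})
  gives equality.
\end{proof}

The preceding code erases the past of the message $(M_i)$. A uniquely
decodable code can erase all of it.

\begin{proposition}
  \label{theoErase}
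  For each $q\ge2$, there exist a uniquely decodable code
  $f:\X\to\{0,1\}^+$, a function $\chi:\X\to\M$, and an ergodic AMS
  measure $\nu$ with the following property. For every process
  $M=(M_i)_{i\in\Z}$ over $\M$, there is a source $X$, on an extended
  probability space, such that
  \begin{enumerate}
  \item $\chi(X_i)=M_i$ for all $i$,
  \item $Y$ has distribution $\nu$ and is independent of $M$, and
  \item if $M$ is stationary, then $X$ is stationary and
    $\kappa\le\log q$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Enumerate $\Gamma$ so that each $\Gamma_k$ is an initial segment,
  and let $c$ act on $\Gamma$ through this enumeration. As
  $\abs{\Gamma_k}\le2^{k+1}q^{2^{k+1}}$, the codewords of $\Gamma_k$
  have length at most $C2^k$.

  Let $\X_z$ be the set of nonempty strings over $\Gamma$ whose
  product is $a_z$ and which have no shorter prefix with this product.
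  Put $\X:=\bigcup_z\X_z$, let $\chi:=z$ on $\X_z$, and let $f$ be the
  restriction of $c^*$ to $\X$. This code is uniquely decodable.
  Indeed, $f^*(x^n)$ determines the underlying string over $\Gamma$.
  By (\ref{Free}), the product of that string determines $n$ and
  $\chi(x_1),\ldots,\chi(x_n)$. Then $x_1$ is the shortest prefix with
  product $a_{\chi(x_1)}$, and so on.

  Draw $\omega_0$ from $\pi$, independently of $M$, and define
  $\omega_i$ for all $i\in\Z$ by $\omega_i=\omega_{i-1}a_{M_i}$. With
  $l:=\ell_{M_i}(\omega_{i-1})$, put
  \begin{align*}
    X_i:=\big(\gamma(\omega_{i-1}),\gamma(R\omega_{i-1}),\ldots,
    \gamma(R^{l-1}\omega_{i-1})\big).
  \end{align*}
  The product of the first $n$ entries carries $\omega_{i-1}$ to
  $R^n\omega_{i-1}$. Since the action is free and $R$ has no periodic
  points, this product equals $a_{M_i}$ exactly for $n=l$. Thus
  $X_i\in\X_{M_i}$, which is (i).

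  Whatever $M$ is, we have
  $Y=c^\Z\big((\gamma(R^{i-1}\omega_0))_{i\in\Z}\big)$. The process
  coded here is stationary and ergodic. By Lemma
  \ref{theoLayout}(iii), its expected codeword length is at most
  $C+C\sum_k2^{k+1}/N_k<\infty$. So the distribution $\nu$ of $Y$ is
  AMS, by the result of \cite{Debowski10} recalled in Section
  \ref{secBound}. It is ergodic because, by (\ref{Quasi}), preimages
  of invariant sets are invariant. This proves (ii).

  If $M$ is stationary, then the invertible map
  $(M,\omega_0)\mapsto(TM,\omega_0a_{M_1})$ preserves the joint
  distribution and shifts $X$. So $X$ is stationary. By Lemma
  \ref{theoLayout}(ii), $\abs{f(X_1)}\le C2^kN_k$ with probability at
  least $1-2^{-k}$, and (\ref{TailEst}) holds.
\end{proof}

\begin{example}
  If $M$ is IID and uniform, then $H(X_0|Y)=H(X_1|Y)=\kappa=\log q$.
  If $M$ is a fixed sequence in which the frequency of zeros does not
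  converge, then $\mu$ is not AMS although $\nu$ is. If all $M_i$
  equal one uniform variable, then $\mu$ is stationary and nonergodic
  although $\nu$ is ergodic. Thus the correspondence of invariant
  $\sigma$-fields, proved in \cite[Section 3]{Debowski10} for
  synchronizable injections, does not extend to uniquely decodable
  codes.
\end{example}

\section{Encoding of a memoryless source}
\label{secIID}

It is convenient to construct the mirror image of the desired example,
over a countable alphabet of letters. Thus we seek a suffix-free set
of words, and IID words $X_1,X_2,\ldots$ from it, such that the
concatenation $X_1X_2\ldots$ does not reveal $X_1$.

Each word will contain a pointer to its own beginning, which makes it
readable from the right. The pointer is masked by adding to it the
number of certain blocks at the end of the word. The subsequent text
continues with blocks of the same distribution, so a reader coming
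from the left sees only a total count. The uncertainty is thereby
passed to the next word, and it grows at each step. Before it outgrows
the mask, a rarer word with a larger mask takes it over. The use of
ever rarer layers, each almost invariant under the effects of the
earlier ones, goes back to the construction of Liouville random walks
by Kaimanovich and Vershik \cite{KaimanovichVershik83}.

Fix $\epsilon\in(0,1)$ and put $q:=\lceil2/\epsilon\rceil\ge3$. For
$k\ge0$, define
\begin{align*}
  \epsilon_k&:=\frac{\epsilon}{10(k+2)^2},
  &
  m_k&:=\lceil(k+2)\log(1/\epsilon_k)\rceil,
  \\
  A_k&:=\lceil(2B_k)^{m_k}/\epsilon_k\rceil,
  &
  B_0&:=q,\qquad B_{k+1}:=A_kB_k .
\end{align*}
A random \emph{level} $K\ge0$ has the distribution
$P(K\ge k)=1/(k+1)!$. Hence
\begin{align}
  \label{Hazard}
  r_k:=P(K=k|K\ge k)=1-\frac1{k+2},\qquad r_k^{m_k}\le\epsilon_k .
\end{align}
The letters of \emph{rank} $k$ are $e_k$ and $b_{k,j}$, where
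$0\le j<2B_{k+1}$.

We define random heads, gaps, blocks, and words by recursion. A
$k$-head and a $k$-block each consist of a string and a \emph{label}
in $\{0,\ldots,B_k-1\}$. Only the strings are used in concatenations.
A $0$-head has the empty string and a uniform label. In each of the
following rules, all ingredients are independent, $U$ and $V$ are
uniform on $\{0,\ldots,A_k-1\}$, and $G_1,G_2,\ldots$ are the strings
of independent $k$-blocks.
\begin{itemize}
\item A \emph{$k$-gap} is obtained by drawing independent levels until
  one of them is at least $k$, and concatenating independent words of
  the levels drawn before it. The $0$-gap is empty.
\item A \emph{$k$-block} is $(e_kWQ,\ D)$, where $W$ is a $k$-gap and
  $(Q,D)$ is a $k$-head.
\item A \emph{$(k+1)$-head} is $(QG_1\ldots G_V,\ D+B_kV)$, where
  $(Q,D)$ is a $k$-head.
\item A \emph{word of level $k$} is $Q\,b_{k,D+U}\,G_1\ldots G_U\,e_k$,
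  where $(Q,D)$ is a $(k+1)$-head.
\end{itemize}
By induction, $k$-gaps and $k$-heads contain only letters of rank less
than $k$. Hence the first letter of a $k$-block is its only letter of
rank $k$.

Let $(X_i)_{i\in\Z}$ be independent words of independent random
levels, and let $\mathcal{L}$ be the set of their possible values. A
word of level $k$ is built on nested heads of orders $0,\ldots,k+1$.
We call the label of its $0$-head the \emph{message}, and we write
$M_i$ for the message of $X_i$.

\begin{lemma}
  \label{theoSuffix}
  No element of $\mathcal{L}$ is a proper suffix of another, and $M_i$
  is a function of the string $X_i$.
\end{lemma}
\begin{proof}
  It suffices to locate the beginning of a word, and to find its
  message, by reading from the right without passing that beginning.
  The last letter gives the level $k$. The nearest letter of the form
  $b_{k,j}$ is followed by exactly $U+1$ letters $e_k$. This gives the
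  label $D=j-U$ of the $(k+1)$-head. Its mixed-radix expansion
  \begin{align*}
    D=M+B_0V_0+\ldots+B_kV_k
  \end{align*}
  gives the message $M$ and the counts $V_i$ used in the nested heads.
  The string preceding $b_{k,j}$ in the word is $Q_0Q_1\ldots Q_k$,
  where $Q_i$ consists of $V_i$ blocks of order $i$. If $V_i=0$, then
  $Q_i$ is empty. Otherwise it begins at the $V_i$-th letter $e_i$
  counted from its right end. So we locate $Q_k,Q_{k-1},\ldots,Q_0$ in
  turn.
\end{proof}

The next lemma is the main step. Total variation distance is
normalized to take values in $[0,1]$.

\begin{lemma}
  \label{theoMask}
  For any messages $d$ and $d'$, the conditional distributions of the
  letter sequence $X_1X_2\ldots$ given $M_1=d$ and given $M_1=d'$ are
  within $\epsilon/2$ in total variation.
\end{lemma}
\begin{proof}
  Condition on $X_1$ having level at least $k$ and on its $k$-head
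  being $(Q,d)$. The distribution of the part of $X_1X_2\ldots$ that
  follows $Q$ depends only on $k$ and $d$. Denote it by $\nu_{k,d}$.
  The lemma concerns the measures $\nu_{0,d}$.

  Fix $n$, and let $\norm{\cdot}$ be the total variation distance
  between the distributions of the first $n$ letters. Prepending the
  same string to two random sequences does not increase this distance.
  Put
  \begin{align*}
    \Delta_k:=\max_{d,d'}\norm{\nu_{k,d}-\nu_{k,d'}}.
  \end{align*}
  We shall prove that
  \begin{align}
    \label{Step}
    \Delta_k\le\Delta_{k+1}+5\epsilon_k .
  \end{align}
  For this purpose, fix $k$ and write $A$, $B$, $r$, $m$ for $A_k$,
  $B_k$, $r_k$, $m_k$. All blocks below are $k$-blocks.

  For $0\le u<A$, let $\rho_u$ be the distribution of $u+1$
  independent blocks followed by a sequence drawn from $\nu_{k,D}$,
  where $D$ is the label of the last of these blocks. Consider the
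  sequence $e_kX_2X_3\ldots$, and cut it just after the $k$-head of
  its first word of level at least $k$. The initial part is a block,
  with the label $D$ of that head, and the rest has the conditional
  distribution $\nu_{k,D}$. So $e_kX_2X_3\ldots$ has distribution
  $\rho_0$. It follows that $\nu_{k,d}$ can be sampled in two stages:
  \begin{itemize}
  \item[(S1)] Draw $V$, print $V$ independent blocks, and put
    $F:=d+BV$.
  \item[(S2)] With probability $1-r$, continue according to
    $\nu_{k+1,F}$. With probability $r$, draw $U$, print $b_{k,F+U}$,
    and continue according to $\rho_U$.
  \end{itemize}

  Let $\eta(t):=\max\{\norm{\rho_u-\rho_{u'}}:\abs{u-u'}\le t\}$. We
  use the fact that two uniform variables on $\{0,\ldots,A-1\}$ can be
  coupled so that their difference is a prescribed integer $s$, except
  with probability at most $\abs{s}/A$.

  Compare first the outputs of (S2) for two values $F$ and $F'$ with
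  $\abs{F-F'}\le t$. Choose the same alternative in both. In the first
  alternative, the distance is at most $\Delta_{k+1}$. In the second,
  couple $U$ and $U'$ so that $F+U=F'+U'$, except with probability at
  most $t/A$. On success, the same letter is printed and
  $\abs{U-U'}\le t$. Hence the distance between the two outputs is at
  most
  \begin{align*}
    \Phi(t):=(1-r)\Delta_{k+1}+t/A+r\eta(t).
  \end{align*}
  Using the same $V$ and the same blocks in (S1), we obtain
  \begin{align}
    \label{First}
    \Delta_k\le\Phi(2B).
  \end{align}

  Compare next $\rho_u$ and $\rho_{u'}$, where $\abs{u-u'}\le t$ and
  $t\ge1$. Take a single IID sequence of blocks $(G_i,D_i)_{i\ge1}$.
  To sample $\rho_u$, we may draw $V$, print $G_1\ldots G_{u+1+V}$,
  and apply (S2) with $F:=D_{u+1}+BV$. Sample $\rho_{u'}$ from the
  same blocks, with $V'$ and $F':=D_{u'+1}+BV'$. Independently of the
  blocks, couple $V$ and $V'$ so that $u+V=u'+V'$, except with
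  probability at most $t/A$. On success, the printed strings coincide
  and $\abs{F-F'}\le B+Bt\le2Bt$. Therefore
  \begin{align}
    \label{Second}
    \eta(t)\le t/A+\Phi(2Bt).
  \end{align}

  With $t_j:=(2B)^j$, inequalities (\ref{First}) and (\ref{Second})
  give
  \begin{align*}
    \Delta_k&\le(1-r)\Delta_{k+1}+2t_1/A+r\eta(t_1),
    \\
    \eta(t_j)&\le(1-r)\Delta_{k+1}+2t_{j+1}/A+r\eta(t_{j+1}),
    \qquad j\ge1 .
  \end{align*}
  Iterating up to $\eta(t_m)\le1$, we get
  \begin{align*}
    \Delta_k\le\Delta_{k+1}+\frac2A\sum_{j=1}^mt_j+r^m
    \le\Delta_{k+1}+\frac{4(2B)^m}{A}+r^m .
  \end{align*}
  This implies (\ref{Step}), by the choice of $A$ and by
  (\ref{Hazard}).

  Blocks are nonempty, and the string printed in (S1) does not depend
  on $d$. Hence $\Delta_k\le P(V<n)\le n/A_k$, which tends to zero as
  $k\to\infty$. Summing (\ref{Step}) yields
  $\Delta_0\le5\sum_k\epsilon_k\le\epsilon/2$. This bound does not
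  depend on $n$, so it holds for the infinite sequences as well.
\end{proof}

It remains to control the lengths. Enumerate the letters in the order
of their ranks, and let the Elias code $c$ act on them through this
enumeration.

\begin{lemma}
  \label{theoLength}
  We have $\E(\log\abs{c^*(X_1)})^s<\infty$ for all $s\in(0,1)$.
\end{lemma}
\begin{proof}
  Let $g_k$ be the expected number of letters in a $k$-block, and let
  $w_k$ be the largest expected number of letters in a word of level
  $i$, over $i\le k$. A word of level $k$ consists of a $k$-head, at
  most $2A_k-2$ blocks, and two more letters. So its expected length
  is at most $3A_kg_k$. A $(k+1)$-gap contains on average fewer than
  $(k+2)!$ words, and a $(k+1)$-head has expected length at most
  $w_k-2$. Thus $g_{k+1}\le2(k+2)!\,w_k$. Starting from $g_0=1$, we
  obtain
  \begin{align*}
    w_k\le\prod_{i=0}^k6(i+1)!\,A_i\le\big(6(k+1)!\big)^{k+1}B_{k+1}.
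  \end{align*}
  There are at most $6B_{k+1}$ letters of rank at most $k$, so their
  codewords have length $O(\log B_{k+1})$.

  Since $\log B_k\ge1$ and $\log(2/\epsilon_k)\le m_k$, we have
  \begin{align*}
    \log B_{k+1}\le\log B_k+m_k\log(2B_k)+\log(2/\epsilon_k)
    \le4m_k\log B_k .
  \end{align*}
  Moreover, $4m_k\le C(k+2)\log(k+2)$ for a constant $C$ depending on
  $\epsilon$. Hence
  \begin{align*}
    \log B_{k+1}\le(k+2)!\,\big(C\log(k+2)\big)^{k+1}\log q
    =\big((k+1)!\big)^{1+o(1)}.
  \end{align*}
  The logarithm of the expected binary length of a word of level $k$
  is therefore at most $((k+1)!)^{1+o(1)}$. The function
  $t\mapsto(\log t)^s$ is concave on $[1,\infty)$, and
  $P(K=k)\le1/(k+1)!$. By Jensen's inequality,
  \begin{align*}
    \E(\log\abs{c^*(X_1)})^s
    \le\sum_{k\ge0}\big((k+1)!\big)^{s-1+o(1)}<\infty .
  \end{align*}
\end{proof}

\begin{proofof}{Proposition \ref{theoIID}}
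  Let $\X$ be the set of mirror images of the words in $\mathcal{L}$,
  and let $f$ be the restriction of $c^*$ to $\X$. Both $\X$ and $c$
  are prefix-free, the former by Lemma \ref{theoSuffix}, so $f$ is
  prefix-free. As the source, take $\tilde X$, where $\tilde X_i$ is
  the mirror image of $X_{1-i}$, and put $Y:=\fZ(\tilde X)$. This
  source is IID.
  \begin{itemize}
  \item[(a)] By Lemma \ref{theoMask}, any measurable guess $\hat M$ of
    $M_1$ from the letter sequence $X_1X_2\ldots$ satisfies
    \begin{align*}
      P(\hat M=M_1)=\frac1q\sum_{d=0}^{q-1}\nu_{0,d}(\hat M=d)
      \le\frac1q\sum_{d=0}^{q-1}\nu_{0,0}(\hat M=d)+\frac\epsilon2
      \le\epsilon .
    \end{align*}
    The left half of $Y$ is a function of this letter sequence, and
    the right half is independent of $(X_i)_{i\ge1}$. So the same
    bound holds for guesses from $Y$. Since $M_1$ is a function of
    $\tilde X_0$, claim (a) follows.

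  \item[(b)] For $i\ge0$, let $Y^{(i)}$ be the left-infinite sequence
    $\ldots f(\tilde X_{-i-1})f(\tilde X_{-i})$, and put
    $p(x|y):=P(\tilde X_0=x|Y^{(0)}=y)$. Given $\tilde X_{1-i}^0$, the
    sequences $Y^{(0)}$ and $Y^{(i)}$ determine each other. The block
    $\tilde X_{1-i}^0$ and the right half of $Y$ are independent of
    $(\tilde X_{-i},Y^{(i)})$. Hence, by the chain rule,
    \begin{align*}
      P(\tilde X_{1-n}^0=\cdot\,|Y)
      =\prod_{i=0}^{n-1}p(\tilde X_{-i}|Y^{(i)}).
    \end{align*}
    The factors form a stationary ergodic sequence in $(0,1]$, and by
    (a) they are not almost surely equal to one. So the product tends
    to zero almost surely. Thus the conditional distribution given $Y$
    almost surely assigns mass zero to the realized source sequence,
    which means that it has no atoms.

  \item[(c)] This is Lemma \ref{theoLength}, since reversing the order
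    of letters does not change the binary length.
  \end{itemize}
\end{proofof}

\end{document}
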